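# ROBUST QUADRATIC CONSTRAINTS WITH CONVEX POLYNOMIAL UNCERTAINTY SETS: A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constraints that depend quadratically on an uncertain vector in a set $\{u: g_j(u)\le\Delta_j,\ j=1,\dots,\ell\}$, where the $g_j$ are convex polynomials of fixed degree. We show that their difficulty is governed by the least number $k$ of quadratic polynomials in terms of which all the $g_j$ can be written. For rational data of length $\sigma$, robust feasibility can be decided in time $\sigma^{\mathrm{poly}(k)}$. Conversely, for every rational system, the clique problem on $k^{\Omega(1)}$ vertices reduces to robust infeasibility at suitable levels $\Delta_j$, by a nonuniform reduction of polynomial size. Moreover, once $k$ exceeds a constant depending on the degree, there are levels at which the robust counterpart has no semidefinite reformulation of any size. For a single inequality, both negative results extend to second order cone constraints with both sides uncertain. For a single homogeneous inequality, they hold at the level $\Delta=1$.

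**Key words.** Robust optimization, convex polynomials, homogeneous functions, computational complexity, semidefinite representability

**AMS subject classifications.** 90C17, 90C22, 90C23, 90C60, 14P10.

## 1. Introduction.

A robust constraint must hold for every scenario in an uncertainty set. Whether a robust model can be solved therefore depends on the shape of this set and on how the scenario enters the data.

Averbakh and Zhao [3] studied sets given by arbitrary systems of convex inequalities, with special attention to homogeneous functions. For data that are affine in the scenario, they obtained finite reformulations by conjugate duality; see also [6]. They observed [3, Remark 3.1] that the dependence on the scenario can be nonlinear, and that second order cone constraints lead to quadratic dependence. A theme of their paper is how the complexity of a robust counterpart reflects the structure of the uncertainty set. Quadratic dependence is the critical case of this question. With affine dependence, checking a constraint is a convex problem. With cubic dependence, it is NP-hard even for the Euclidean ball [22].

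For quadratic dependence, the known answers concern particular sets. One ellipsoid gives exact semidefinite reformulations [7, 17]. A fixed number of quadratic inequalities gives polynomial algorithms [4, 9, 15]. Intersections of many ellipsoids [7] and $\ell_p$ balls with $p>2$ [16] give NP-hard problems. Bhattiprolu, Lee and Naor [8] relate the approximation of quadratic forms over a norm ball to the type 2 constant of the norm. These results do not tell us whether a given convex polynomial, for example one defining a nearly Euclidean norm, leads to exactly solvable problems.

In this paper we answer that question for all systems of convex polynomials of fixed degree, with the levels $\Delta_j$ regarded as part of the input. The answer depends on the number $k$ of quadratic polynomials needed to express the system.

* Robust feasibility is decidable in time $\sigma^{\mathrm{poly}(k)}$ for rational input of length $\sigma$. The quadratic polynomials need not be supplied (Theorem 3.4).
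* Every rational system encodes the clique problem on $k^{\Omega(1)}$ vertices, by a nonuniform reduction of polynomial size (Theorem 6.1). The system is arbitrary and does not depend on the graph.
* If $k$ exceeds a constant depending on the degree, then at suitable levels there is no semidefinite reformulation (Theorem 6.4). This needs no complexity hypothesis.

Thus, up to a polynomial change in $k$, being a function of few quadratics is the only source of exact tractability in this class.

The negative results rest on two facts. First, a polynomial whose third derivative has low rank at every point is a function of polynomially many quadratics. Second, near a boundary point, robust quadratic constraints test the nonnegativity of quartics built from the third derivative at that point. The first fact is related to the regularization of polynomials in [2, 26] and to the weak regularity lemma of [20], which also has polynomial bounds. Our semidefinite obstruction is based on Scheiderer's method [24].

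Section 2 describes the constraints, and Section 3 gives the algorithm. Sections 4 and 5 prove the two facts just mentioned. Section 6 derives the negative results, Section 7 discusses special cases, and Section 8 concludes.

## 2. A class of robust constraints.

Fix an integer $d\ge3$. Unless stated otherwise, the constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on $d$. We write $|\cdot|$ for the Euclidean norm, and a *form* is a homogeneous polynomial.

Let $g=(g_1,\dots,g_\ell)$ be convex polynomials on $R^n$ of degree at most $d$, not all constant. The uncertainty sets are

$$
(2.1)\qquad K(\Delta)=\{u\in R^n: g_j(u)\le\Delta_j,\ j=1,\dots,\ell\}.
$$

They need not be bounded. If $g$ is rational, its *size* is $n+\ell$ plus the bit length of its coefficients.

**Quadratic data uncertainty.** The constraints in [3] have the form $W(x)^TMV(x)\le b$. Let $M=\overline M+\psi(u)$, with $\psi$ quadratic. For a fixed decision $x$, the robust constraint becomes

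$$
(2.2)\qquad q(u)\ge0\quad\text{for all }u\in K(\Delta),
$$

where $\deg q\le2$. Let $\mathcal Q(\Delta)$ be the cone of all such $q$. It is the robust feasible set of one row of a linear program, with the coefficients of $q$ as variables and the monomials in $u$ as uncertain data.

**Second order cone constraints.** If all data of a second order cone constraint are affine in $u$, then for fixed $x$ we obtain

$$
(2.3)\qquad |Au+a|\le b^Tu+\beta\quad\text{for all }u\in K(\Delta).
$$

Let $\mathcal S_m(\Delta)$ be the cone of all $(A,a,b,\beta)$ satisfying (2.3) for which $A$ has $m$ rows.

Deciding (2.2) or (2.3) is the *robust feasibility problem*. A set has a *semidefinite reformulation* if it is a projection of the solution set of a finite linear matrix inequality.

DEFINITION 2.1. *The quadratic rank $k(g)$ is the least $k$ such that*

$$
g_j=P_j(q_1,\dots,q_k),\qquad j=1,\dots,\ell,
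$$

*for real polynomials $q_i$ of degree at most $2$ and $P_j$ of degree at most $d$.*

We always have $k(g)\le n$. For example, $|u|^4$ has quadratic rank $1$, while $\sum_i u_i^4$ has quadratic rank at least $n/2$ (Section 7.1).

## 3. Uncertainty sets of small quadratic rank.

We begin with a way of discarding unnecessary generators. Let $f=(f_1,\dots,f_m)$ be forms of positive degrees over the real or complex field, and suppose that every $g_j$ is a polynomial in $f$. Give the $i$th variable of a polynomial $P$ the weight $\deg f_i$.

Call $P$ *admissible* if its weighted degree is at most $d$ and $P(f)\in\{0,g_1,\dots,g_\ell\}$. Every $g_j$ has an admissible representation, since terms of weight greater than $d$ may be deleted. For a fixed degree $e$ and a point $x$, define the form

$$
(3.1)\qquad F_{P,x}=\sum_{i:\ \deg f_i=e}\partial_iP(f(x))\,f_i .
$$

Let $\mathcal T_e$ be the span of these forms over all admissible $P$ and all $x$.

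LEMMA 3.1. *Every $g_j$ remains a polynomial in the generators if those of degree $e$ are replaced by a basis of $\mathcal T_e$.*

*Proof.* An invertible linear change of the generators of degree $e$ leaves the forms (3.1) unchanged. We may therefore assume that some of these generators lie in $\mathcal T_e$ and that the others, indexed by $I$, are linearly independent modulo $\mathcal T_e$.

By (3.1), $\partial_iP(f)=0$ for all admissible $P$ and all $i\in I$. Thus $\partial_iP$ is again admissible. By induction, every derivative of $P$ of positive order in the variables indexed by $I$ vanishes at $f(x)$, for every $x$. By Taylor's formula, setting these variables to zero does not change $P(f(x))$. $\square$

The generators can be chosen explicitly from derivatives of $g$. Let $\Lambda=\{x\in Z_+^n:\sum_i x_i\le d\}$.

LEMMA 3.2. *Let $m=2k(g)$. There are pairs $(j_a,x_a)$, $a\le m$, and $(j_b',x_b')$, $b\le m^2$, in $\{1,\dots,\ell\}\times\Lambda$ such that every $g_j$ is a polynomial of degree at most $d$ in the forms*

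$$
(3.2)\qquad h_a(y)=D^2g_{j_a}(x_a)[y,y],\qquad Dg_{j_b'}(x_b')[y],\qquad Dh_a(x_b')[y].
$$

*Proof.* A polynomial of degree at most $d$ that vanishes on $\Lambda$ is zero. Hence $\mathcal T_e$ is always spanned by forms (3.1) with $x\in\Lambda$.

Start with the $m$ linear and quadratic parts $f_i$ of the polynomials in Definition 2.1, and take $e=2$. If $G=P(f)$, the chain rule gives

$$
2F_{P,x}(y)=D^2G(x)[y,y]-D^2P(f(x))[Df(x)y,Df(x)y].
$$

Since $\dim\mathcal T_2\le m$, Lemma 3.1 lets us use as generators $m$ forms $h_a$ and the $m^2$ linear forms $Df_i(x_a)[y]$. The latter include the original linear generators.

Apply Lemma 3.1 to this new list with $e=1$. Now $F_{P,x}$ is a linear combination of $DG(x)$ and the $Dh_a(x)$. Since $\dim\mathcal T_1\le m^2$, we obtain (3.2). $\square$

We use the following result of Grigoriev and Pasechnik.

LEMMA 3.3 ([15]). *Let $Q:R^n\to R^s$ be a rational map of degree at most $2$, and let $P$ be a rational polynomial of degree $e$. In time $(en)^{O(s)}$ times a polynomial in the bit length, one can compute a finite set meeting every connected component of $\{u:P(Q(u))=0\}$. Its points are given by real univariate representations.*

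The sign of a polynomial at such a point can be determined in polynomial time [5].

THEOREM 3.4. *There is a deterministic algorithm that, given rational $g$, $\Delta$ and constraint data of total length $\sigma$, decides (2.2) or (2.3) in time $\sigma^{O(k^{3d})}$, where $k=k(g)$. For $\ell=1$, the time is $\sigma^{O(k^3)}$.*

*Proof.* For $m=2,4,\dots$, try all choices of pairs in Lemma 3.2. Whether the $g_j$ are polynomials of degree at most $d$ in the forms (3.2) is a question about a rational linear system. In time $\sigma^{O(k^2)}$ we therefore find rational representations $g_j=P_j(Q)$, where $Q$ has $s=O(k^3)$ components.

Condition (2.2) fails if and only if

$$
S=\{(u,w):q(u)w^2+1=0,\ u\in K(\Delta)\}
$$

is nonempty. For $J\subseteq\{1,\dots,\ell\}$, put

$$
Z_J=\{(u,w):q(u)w^2+1=0,\ g_j(u)=\Delta_j\ (j\in J)\}.
$$

Suppose that $S\ne\emptyset$. Choose a point of $S$ whose active set $J$ is maximal under inclusion, and let $C$ be its connected component in $Z_J$. The set $C\cap S$ is closed in $C$. By maximality of $J$, it is also open in $C$. Hence $C\subseteq S$.

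It thus suffices to sample every component of every $Z_J$ and test the samples for membership in $S$. By linear dependence, we need only consider $|J|\le\binom{s+d}{d}$. The sum of the squares of the equations of $Z_J$ is a polynomial of degree at most $2d$ in $(Q,q,w^2)$. Lemma 3.3 gives the stated bounds.

Finally, (2.3) is equivalent to two conditions (2.2), for $b^Tu+\beta$ and for $(b^Tu+\beta)^2-|Au+a|^2$. $\square$

## 4. Quadratic rank and third derivatives.

For a complex form $F$ of degree at least $2$, let $c(F)$ be the codimension of $\{y\in C^n:\nabla F(y)=0\}$. In particular, $c(0)=0$. For a polynomial $G$, put

$$
G_x(y)=D^3G(x)[y,y,y],\qquad s(G)=\max_{x\in C^n}c(G_x).
$$

We use three standard facts about complex algebraic sets.

(a) The codimension of an intersection of algebraic cones is at most the sum of their codimensions.

(b) The cubic forms with $c(F)\le s$ form a closed cone. This is upper semicontinuity of the dimension of projective fibers.

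(c) For a nonempty algebraic set $Z$, the limits of sequences $\varepsilon_ix_i$, with $x_i\in Z$ and $\varepsilon_i\to0$ in $C$, form an algebraic cone $Z_\infty$ of the same dimension as $Z$.

The next lemma is due to Kazhdan, Lampert and Polishchuk, and sharpens work of Schmidt [26]. We include the short proof.

LEMMA 4.1 ([18]). *A complex form $F$ of degree $e\ge2$ is a sum of at most $(e-1)c(F)$ products of two forms of positive degree.*

*Proof.* Put $c=c(F)$. Take a smooth point $v$ of a component of $\{\nabla F=0\}$ of codimension $c$. Choose local holomorphic coordinates in which this component is $a_1=\dots=a_c=0$.

Both $F$ and $\nabla F$ vanish on the component. Hence, locally, $F=\sum_{i\le c}a_ib_i$ with $a_i(v)=b_i(v)=0$. The part of degree $e$ in the Taylor expansion of $F(v+h)$ is $F(h)$. Taking this part in each product $a_ib_i$ proves the claim. $\square$

LEMMA 4.2. *Let $f_1,\dots,f_m$ be complex forms with degrees between $1$ and $e$, where $e\ge3$, and let $G=P(f)$. For every $x_0$, the form (3.1) satisfies*

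$$
c(F_{P,x_0})\le s(G)+3m .
$$

*Proof.* Put $s=s(G)$, $F=F_{P,x_0}$, and

$$
\widetilde F=\sum_{i=1}^m\partial_iP(f(x_0))f_i,\qquad Z=\{x:f(x)=f(x_0)\}.
$$

Then $F$ is the part of $\widetilde F$ of degree $e$, and $\dim Z\ge n-m$.

Let $x\in Z$, and suppose that $y$ satisfies the $2m$ homogeneous equations

$$
Df_i(x)[y]=0,\qquad D^2f_i(x)[y,y]=0,\qquad i=1,\dots,m.
$$

In the chain rule for $D^3G(x)[y,y,\cdot]$, all terms involving second or third derivatives of $P$ then vanish. The remaining term is $D^3\widetilde F(x)[y,y,\cdot]$. By (a),

$$
c(\widetilde F_x)\le s+2m\qquad(x\in Z).
$$

If $x=\lim\varepsilon_ix_i\in Z_\infty$, then $\varepsilon_i^{e-3}\widetilde F_{x_i}\to F_x$. By (b), $c(F_x)\le s+2m$ on $Z_\infty$. Together with (c), this shows that the cone

$$
\{(x,y)\in C^{2n}:D^3F(x)[y,y,\cdot]=0\}
$$

has dimension at least $2n-s-3m$. By (a), its intersection with the diagonal has dimension at least $n-s-3m$. On the diagonal,

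$$
D^3F(x)[x,x,\cdot]=(e-1)(e-2)DF(x).
$$

The result follows. $\square$

We can now prove the main result of this section. It does not use convexity.

THEOREM 4.3. *Every real polynomial $g$ of degree at most $d$ satisfies*

$$
k(g)=O\big((s(g)+1)^{2^{d-3}}\big).
$$

*Proof.* Put $s=s(g)$. Start with the at most $d$ homogeneous components of $g$ of positive degree as generators.

Suppose that we have $m$ complex generators of degree at most $e\ge3$. By Lemma 3.1, those of degree $e$ can be replaced by at most $m$ forms $F_{P,x}$ with $P(f)\in\{0,g\}$. By Lemmas 4.1 and 4.2, each of these is a polynomial in at most $2(e-1)(s+3m)$ forms of smaller degree. We obtain at most $2dm(s+3m)$ generators of degree at most $e-1$.

Perform this step for $e=d,\dots,3$. The first step leaves $O(s+1)$ generators. Each later step at most squares this bound, up to a constant. We end with $O((s+1)^{2^{d-3}})$ linear and quadratic forms.

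Replace these forms by their real and imaginary parts, take the real part of the representing polynomial, and delete its terms of weight greater than $d$. $\square$

To use a large value of $s(g)$, put $N(r)=r+\binom{r+2}{3}+2$. Call $p\in R^n$ an *$r$-regular point* of a polynomial $g$ if

* $\nabla g(p)\ne0$;
* the rank of $\nabla^2g$ is maximal at $p$;
* there are real vectors $u_1,\dots,u_{N(r)}$ for which the functionals $D^3g(p)[u_i,u_j,\cdot]$, $i\le j$, are linearly independent.

These points form an open set, and they are also $r'$-regular for $r'\le r$.

LEMMA 4.4. *Let $N=N(r)$ and $s(g)\ge\binom{N+1}{2}$. Then all points outside the zero set of some nonzero polynomial are $r$-regular. One can choose $p$ and the $u_i$ to have integer coordinates of magnitude $O(n)$.*

*Proof.* Put $L=\binom{N+1}{2}$, and choose a complex $x$ with $c(g_x)\ge L$. Suppose that the functionals $D^3g(x)[u_i,u_j,\cdot]$ are dependent for all complex $u_1,\dots,u_N$. Then $C^{nN}$ is covered by the cones

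$$
Z_A=\Big\{(u_i):\sum_{i,j}A_{ij}D^3g(x)[u_i,u_j,\cdot]=0\Big\},
$$

where $A$ ranges over the projective space of symmetric matrices. This space has dimension $L-1$, so some $Z_A$ has codimension at most $L-1$.

After a linear change of the $u_i$, we may assume that $A$ is diagonal and $A_{11}=1$. Intersecting $Z_A$ with $u_2=\dots=u_N=0$ and using (a) gives $c(g_x)\le L-1$, a contradiction.

Thus some minor of order $L$ of the matrix of these functionals is a nonzero real polynomial in $(p,u_1,\dots,u_N)$. Multiply it by a nonzero partial derivative of $g$ and by a nonzero minor of $\nabla^2g$ of largest possible order. Since $L\le n$, the product has degree $O(n)$. It is therefore nonzero at an integer point with coordinates $O(n)$. Fixing these $u_i$ and varying $p$ proves the first assertion. $\square$

COROLLARY 4.5. *There is a constant $C_d\ge1$ with the following property. Let $\nu\ge2$ be an integer, and let the system $g$ satisfy*

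$$
(4.1)\qquad k(g)\ge C_d\,\nu^{2^{d+1}}.
$$

*Then at least one of the following holds.*

*(i) Some $\nu$ of the gradients $\nabla g_j$ are linearly independent at an integer point with coordinates $O(n)$.*

*(ii) Some $g_j$ satisfies the hypothesis of Lemma 4.4 with $r=\nu(\nu+1)/2$.*

*In particular, (ii) holds if $\ell<\nu$.*

*Proof.* Suppose that both fail. Minors of the Jacobian have degree $O(n)$, so its maximal rank $J$ is less than $\nu$.

Near a point of maximal rank, the constant rank theorem shows that every value of $g$ is attained on one affine subspace of dimension $J$. A linear combination of the $g_j$ that vanishes on this subspace therefore vanishes identically. Hence the span of the $g_j$ has dimension at most $\binom{J+d}{d}\le\nu^d$.

Since (ii) fails, $s(g_j)=O(\nu^{12})$ for every $j$. Applying Theorem 4.3 to a basis chosen among the $g_j$ gives

$$
k(g)=O\big(\nu^{d+3\cdot2^{d-1}}\big)=O\big(\nu^{2^{d+1}}\big).
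$$

This contradicts (4.1) when $C_d$ is large enough. $\square$

## 5. Local structure of the robust counterpart.

In this section $g$ is one convex polynomial and $p$ is an $r$-regular point. Write

$$
t(h)=-Dg(p)[h],\qquad T=\ker t,\qquad \|h\|^2=\tfrac12D^2g(p)[h,h],\qquad \varphi=\tfrac16D^3g(p).
$$

We abbreviate $\varphi(h,h,h)$ to $\varphi(h)$. The polynomial

$$
R(h)=g(p+h)-g(p)+t(h)
$$

is convex and nonnegative. The inequality $g(p+h)\le g(p)$ is equivalent to $R(h)\le t(h)$.

The seminorm $\|\cdot\|$ may have a kernel $\mathcal N$, but $R$ is invariant under translations in $\mathcal N$ (compare [27]). Indeed, $\nabla g$ has constant rank near $p$. Thus $\{R=0\}=\{\nabla R=0\}$ is, near zero, a manifold with tangent space $\mathcal N$. This set is convex, so it contains a neighborhood of zero in $\mathcal N$. The polynomial $R$ therefore vanishes on $\mathcal N$. A finite convex function that is constant on a line is constant on every parallel line [23, Section 8], which proves the invariance.

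Fix $h_0$ with $t(h_0)=1$. By the invariance, there is $M\ge\max\{1,\|h_0\|\}$ such that

$$
(5.1)\qquad |\varphi(a,b,c)|\le M\|a\|\|b\|\|c\|,\qquad
\big|R(h)-\|h\|^2-\varphi(h)\big|\le M\|h\|^4\quad(\|h\|\le1).
$$

By the *rational case* we mean that $g$ is rational of size at most $\sigma$, and that $p$ and the $u_i$ are the integer vectors of Lemma 4.4. The positive eigenvalues of $\nabla^2g(p)$ are then at least $2^{-\mathrm{poly}(\sigma)}$, so we may take $M=2^{\mathrm{poly}(\sigma)}$.

We first show that restrictions of $\varphi$ to subspaces of $T$ approximate every cubic in $r$ variables, up to scale. This is a real quantitative version of the universality of polynomials of high rank [19]. The use of the Borsuk–Ulam theorem for odd forms is standard; see [12].

LEMMA 5.1. *There are vectors $e_1,\dots,e_r$ and $f_{ij}$, $i\le j\le r$, in $T$ such that, with $Ez=\sum_i z_ie_i$,*

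$$
\|Ez\|=|z|,\qquad \varphi(Ez)=0,\qquad 3\varphi(Ez,Ez,f_{ij})=z_iz_j .
$$

*In the rational case, their Euclidean norms are at most $2^{\mathrm{poly}(\sigma)}$.*

*Proof.* The vectors $u_i$ in the definition of regularity are linearly independent. Let $U_1$ be the intersection of their span with $T$. The map $S\mapsto\varphi(S,\cdot)$ is injective on the symmetric tensors $\mathrm{Sym}^2U_1$. Thus the preimage of the line spanned by $t$ has dimension at most one.

Choose a hyperplane $U$ in $U_1$ such that $\mathrm{Sym}^2U$ meets this preimage only at zero. Then $\dim U\ge r+\binom{r+2}{3}$, and $\mathrm{Sym}^2U\to T^*$ is injective. By duality, the map

$$
(5.2)\qquad f\in T\ \longmapsto\ \varphi(\cdot,\cdot,f)|_U
$$

is onto the quadratic forms on $U$. Also, $\|\cdot\|$ is a norm on $U$, because $\|u\|=0$ implies $\varphi(u,u,\cdot)=0$.

Put $L=\binom{r+2}{3}$. Identify a subspace of $U$ with the univariate polynomials of degree less than $r+L$. Multiplication by a nonzero polynomial $a$ of degree at most $L$ embeds the polynomials of degree less than $r$ into this subspace. Pulling back $\varphi$ gives a cubic in $r$ variables, whose $L$ coefficients are odd continuous functions of $a\in R^{L+1}$. By the Borsuk–Ulam theorem, they all vanish for some $a\ne0$.

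Thus $\varphi$ vanishes on a subspace of $U$ of dimension $r$. Let the $e_i$ be an orthonormal basis of it for $\|\cdot\|$. Extend the forms $z_iz_j$ to $U$ by orthogonal projection, and obtain the $f_{ij}$ from (5.2).

In the rational case, $U$ and (5.2) can be taken to have rational descriptions of polynomial length. Cramer's rule then bounds a right inverse of (5.2), and the ratios between $|\cdot|$ and $\|\cdot\|$ on $U$, by $2^{\mathrm{poly}(\sigma)}$. This gives the last assertion. $\square$

For a cubic $\psi(z)=\sum_{i\le j\le l}\psi_{ijl}z_iz_jz_l$, define

$$
(5.3)\qquad E_\varepsilon z=Ez+\varepsilon\sum_{i\le j\le l}\psi_{ijl}z_lf_{ij}.
$$

Then $E_\varepsilon$ maps $R^r$ into $T$, and

$$
(5.4)\qquad \|E_\varepsilon z\|^2=(1+O(\varepsilon))|z|^2,\qquad
\varphi(E_\varepsilon z)=\varepsilon\psi(z)+O(\varepsilon^2)|z|^3 .
$$

Here the constants depend on $g$, $p$ and $\psi$. In the rational case they are at most $2^{\mathrm{poly}(\sigma)}$ if all $|\psi_{ijl}|\le1$.

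Now let $V\subseteq T$ be a subspace on which $\|\cdot\|$ is a norm. Let $\pi$ be the orthogonal projection onto $V$ for this seminorm, and let $B$ be a quadratic form on $V$ with $0\le B(v)\le\|v\|^2$. Define

$$
(5.5)\qquad \Pi(v)=\|v\|^4+\varphi(v)+B(v),\qquad v\in V,
$$

$$
(5.6)\qquad q_\delta(p+h)=t(h)+\delta^{-1}t(h)^2-\|\pi h\|^2+\delta B(\pi h).
$$

Quartics of the form (5.5) also occur in third order optimization methods [28]. The next lemma shows that a robust constraint on the quadratic $q_\delta$ tests their sign.

LEMMA 5.2. *Let $0<\gamma\le1$ and $0<\delta\le\gamma/(2500M^4)$.*

*(i) If $\Pi(v)\ge\gamma\|v\|^2$ on $V$, then $q_\delta\ge0$ on $\{u:g(u)\le g(p)\}$.*

*(ii) For $v\in V$ with $\|v\|\le1$, there is $\tau\in[0,6\delta^2]$ such that $u=p+\delta v+\tau h_0$ satisfies $g(u)=g(p)$. For every such $\tau$,*

$$
q_\delta(u)=\delta^3\Pi(v)+O(M^2\delta^4).
$$

*Proof.* (i) Suppose that $t(h)\ge R(h)$. Put $v=\pi h$, $h'=h-v$ and $\rho=\|h\|$. Then $\rho^2=\|v\|^2+\|h'\|^2$, and

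$$
(5.7)\qquad q_\delta(p+h)\ge R(h)-\|v\|^2+\delta^{-1}R(h)^2+\delta B(v).
$$

For $\rho\le1/(4M)$, (5.1) gives

$$
(5.8)\qquad |R(h)-\rho^2|\le2M\rho^3\le\rho^2/2 .
$$

*Case 1: $\rho\ge1/(4M)$.* Convexity, $R(0)=0$ and (5.8) give $R(h)\ge\rho/(8M)$. Hence $\delta^{-1}R(h)^2\ge\rho^2$, and the right side of (5.7) is nonnegative.

*Case 2: $8M\delta\le\rho\le1/(4M)$.* By (5.8), the right side of (5.7) is at least $-2M\rho^3+\rho^4/(4\delta)\ge0$.

*Case 3: $\rho\le8M\delta$.* We have

$$
|\varphi(h)-\varphi(v)|\le3M\rho^2\|h'\|\le\tfrac12\|h'\|^2+\tfrac92M^2\rho^4
$$

and

$$
\delta^{-1}R(h)^2\ge\delta^{-1}(\rho^4-4M\rho^5)\ge\delta^{-1}\|v\|^4-32M^2\rho^4 .
$$

Substituting these estimates and (5.1) into (5.7) yields

$$
q_\delta(p+h)\ge\tfrac12\|h'\|^2+\delta^3\Pi(v/\delta)-38M^2\rho^4
\ge\big(\gamma\delta-2432M^4\delta^2\big)\rho^2\ge0 .
$$

(ii) Put $h=\delta v+\tau h_0$, so that $t(h)=\tau$. For $\tau\in[0,6\delta^2]$ we have $\|h\|\le2\delta$, and (5.8) gives $0\le R(h)\le6\delta^2$. By the intermediate value theorem, $R(h)=\tau$ for some $\tau$ in this interval.

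For any such $\tau$, the seminorms of $h-\delta v$, $h-\pi h$ and $\pi h-\delta v$ are at most $6M\delta^2$. Consequently,

$$
\begin{aligned}
R(h)-\|\pi h\|^2&=\delta^3\varphi(v)+O(M^2\delta^4),\\
\delta^{-1}R(h)^2&=\delta^3\|v\|^4+O(M\delta^4),\\
\delta B(\pi h)&=\delta^3B(v)+O(M\delta^4).
\end{aligned}
$$

Adding these equations proves (ii). $\square$

The inequality $q_\delta\ge0$ is also a second order cone constraint. Put $t'=1+t/\delta$, and choose a linear map $w$ with

$$
|w(h)|^2=\|\pi h\|^2-\delta B(\pi h).
$$

Then $q_\delta=tt'-|w|^2$. On $\{g\le g(p)\}$ we have $t\ge0$ and $t'\ge1$, so there

$$
(5.9)\qquad q_\delta\ge0\quad\Longleftrightarrow\quad |(2w,\ t-t')|\le t+t' .
$$

## 6. Uncertainty sets of large quadratic rank.

### 6.1. Computational hardness.

Let $\omega(\Gamma)$ be the clique number of a graph $\Gamma$. The Motzkin–Straus theorem [21] states that

$$
(6.1)\qquad \max\Big\{2\sum_{ij\in\Gamma}\tau_i\tau_j:\ \tau\ge0,\ \sum_i\tau_i=1\Big\}=1-\frac1{\omega(\Gamma)},
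$$

where the first sum is over the edges.

THEOREM 6.1. *Let $g$ be a rational system of convex polynomials of degree at most $d$ and size $\sigma$ that satisfies (4.1). There are a rational vector $\Delta$ of length $\mathrm{poly}(\sigma)$ and a Boolean circuit of size $\mathrm{poly}(\sigma)$ with the following property. Given a graph $\Gamma$ on $\nu$ vertices and an integer $1\le\kappa<\nu$, the circuit outputs a rational constraint (2.2) such that*

*(i) if $\omega(\Gamma)\le\kappa$, the constraint holds on $K(\Delta)$;*

*(ii) if $\omega(\Gamma)>\kappa$, it is violated by at least $2^{-\mathrm{poly}(\sigma)}$ at some $u\in K(\Delta)$ with $|u|\le\mathrm{poly}(\sigma)$.*

*If $\ell<\nu$, the same is true with a constraint (2.3).*

*Proof.* Put $\alpha=1-1/(\kappa+\frac12)$. The number $\alpha-(1-1/\omega(\Gamma))$ is positive in (i) and negative in (ii). Its absolute value is at least $1/(2\nu^2)$.

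Corollary 4.5 and Lemma 4.4 select an integer point $p$ and either $\nu$ inequalities or one inequality. For the selected inequalities, set $\Delta_j=g_j(p)$. For the others, take $\Delta_j$ greater than the maximum of $g_j$ on $\{u:|u-p|\le1\}$. These levels can be chosen with polynomial length.

*Case 1: there are $\nu$ independent gradients at $p$.* Number them $1,\dots,\nu$, and put $t_i(h)=-Dg_i(p)[h]$. The circuit outputs

$$
q(p+h)=\alpha\Big(\sum_it_i(h)\Big)^2-2\sum_{ij\in\Gamma}t_i(h)t_j(h).
$$

By convexity, all $t_i$ are nonnegative on $K(\Delta)-p$. Thus (i) follows from (6.1).

In (ii), perturb a maximizer of (6.1) to a vector $\tau$ with entries between $1/\mathrm{poly}(\nu)$ and $1$, at which the displayed form is at most $-1/\mathrm{poly}(\nu)$. Solve $t_i(h)=\tau_i$ with $|h|\le2^{\mathrm{poly}(\sigma)}$. Taylor's formula gives $p+\delta h\in K(\Delta)$ and $|\delta h|\le1$ for a suitable $\delta=2^{-\mathrm{poly}(\sigma)}$. This point has the required violation.

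*Case 2: $p$ is $r$-regular for some $g_j$, where $r=\nu(\nu+1)/2$.* Following Nesterov [22], write $z=(x,y)$, with one coordinate $x_i$ for each vertex and one coordinate $y_{ij}$ for each pair of vertices. Put

$$
\psi(z)=\sum_{ij\in\Gamma}y_{ij}x_ix_j .
$$

Maximizing first over the direction of $y$ and then using (6.1), we find

$$
\max_{|z|=1}\psi(z)^2=\frac2{27}\Big(1-\frac1{\omega(\Gamma)}\Big).
$$

Apply Section 5 to $g_j$. The vectors in Lemma 5.1 do not depend on $\Gamma$. Replace them by rational vectors in $T$ within Euclidean distance $\varepsilon^2$, and store these in the circuit. The estimates (5.4) remain valid, with constants $2^{\mathrm{poly}(\sigma)}$ independent of $\varepsilon$.

Let $V$ be the image of the resulting rational map $E_\varepsilon$. Put

$$
\mu=\max\{|\varphi(v)|:v\in V,\ \|v\|=1\},\qquad
\theta=\frac{\varepsilon^2\alpha}{54},\qquad
\gamma=\frac{\varepsilon^2}{200\nu^2}.
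$$

By (5.4), a suitable $\varepsilon=2^{-\mathrm{poly}(\sigma)}$ ensures that $\|\cdot\|$ is a norm on $V$, that $\mu\le1$, and that

$$
\theta-\mu^2/4\ge\gamma\ \text{ in (i)},\qquad \theta-\mu^2/4\le-\gamma\ \text{ in (ii)}.
$$

Take $B(v)=\theta\|v\|^2$. In (i),

$$
\Pi(v)\ge\|v\|^2\big(\|v\|^2-\mu\|v\|+\theta\big)\ge\gamma\|v\|^2 .
$$

In (ii), a vector $v$ of norm $\mu/2$ in a direction minimizing $\varphi$ has

$$
\Pi(v)=(\mu^2/4)(\theta-\mu^2/4)\le-\gamma^2 .
$$

The circuit outputs $q_\delta$ for a sufficiently small $\delta=2^{-\mathrm{poly}(\sigma)}$, independent of $\Gamma$ and $\kappa$. This requires only rational linear algebra. Lemma 5.2(i) proves (i). In (ii), Lemma 5.2(ii) gives a point $u$ with $g_j(u)=\Delta_j$, $|u-p|\le1$ and $q_\delta(u)\le-\gamma^2\delta^3/2$. This point belongs to $K(\Delta)$.

If $\ell<\nu$, we are in Case 2 and may output (5.9). The map $w$ can be chosen rational and of polynomial size. To see this, diagonalize the form $|w|^2$ over the rationals, write each positive coefficient $a/b$ as $ab/b^2$, and express $ab$ as a sum of squares using its binary expansion. The violation remains at least $2^{-\mathrm{poly}(\sigma)}$. $\square$

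Combining Theorems 3.4 and 6.1 gives the dichotomy.

COROLLARY 6.2. *For each $n$, let $g^{(n)}$ be a rational system of convex polynomials on $R^n$, of degree at most $d$ and size polynomial in $n$. Put $k_n=k(g^{(n)})$. Consider problem (2.2), with input $(g^{(n)},\Delta,q)$ of length $\sigma$.*

*(i) If $k_n=n^{o(1)}$, it is decidable in time $\sigma^{n^{o(1)}}$. If $k_n$ is bounded, it is decidable in polynomial time.*

*(ii) Otherwise, $k_n\ge n^\epsilon$ for some $\epsilon>0$ and infinitely many $n$. For these $n$, the problem encodes the clique problem on $n^{\Omega(\epsilon)}$ vertices as in Theorem 6.1. If the inequality holds for all large $n$, the problem is coNP-hard under nonuniform reductions, and has no polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*If the number of inequalities is bounded, the same statements hold for (2.3).*

### 6.2. Nonexistence of semidefinite reformulations.

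We need a version of Scheiderer's obstruction [24] in which the polynomial varies with the scale. The proof uses the factorization argument of [14]; see also [13].

LEMMA 6.3. *Let $Y$ be a nonempty semialgebraic analytic manifold. Let $\mathcal C$ be a set of polynomials of bounded degree that are nonnegative on $Y$, and suppose that $\mathcal C$ has a semidefinite reformulation. Then some $y_0\in Y$ has the following property.*

*Let $\xi$ be an analytic map from a neighborhood of $0\in R^r$ to $Y$, with $\xi(0)=y_0$. If $s_\delta\in\mathcal C$ and $\delta^{-3}s_\delta(\xi(\delta v))$ converges uniformly for $|v|\le1$ to a polynomial as $\delta\downarrow0$, then this polynomial is a sum of squares of polynomials.*

*Proof.* Write $\mathcal C$ as an affine image $X\mapsto s_X$ of the positive semidefinite matrices in an affine space $\mathcal L$. After restricting to a face, we may assume that $\mathcal L$ contains a positive definite matrix. For each $y\in Y$, semidefinite duality gives $A(y)\succeq0$ and $a(y)\ge0$ such that

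$$
s_X(y)=\operatorname{tr}(A(y)X)+a(y)\qquad(X\in\mathcal L).
$$

We can choose $A$ and $a$ semialgebraically. Thus every member of $\mathcal C$ is a sum of squares of functions in the span $\mathcal U$ of $a^{1/2}$ and the entries of $A^{1/2}$. These finitely many functions are analytic on a dense open subset of $Y$. Choose $y_0$ there.

The germs $f\circ\xi$, $f\in\mathcal U$, have a basis $f_i$ whose lowest homogeneous parts $f_i^0$ are linearly independent. If $o_i=\deg f_i^0$, then

$$
f_i^\delta(v)=\delta^{-o_i}f_i(\delta v)\longrightarrow f_i^0(v)
$$

uniformly on the unit ball. We may write

$$
\delta^{-3}s_\delta(\xi(\delta v))=\sum_{i,j}G^\delta_{ij}f_i^\delta(v)f_j^\delta(v),\qquad G^\delta\succeq0 .
$$

Integrate over the ball. The matrices $(\int f_i^\delta f_j^\delta)$ converge to a positive definite matrix, so $G^\delta$ is bounded. A convergent subsequence gives the required sum of squares. $\square$

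THEOREM 6.4. *There is a constant $k_0(d)$ such that the following holds for every real system $g$ of convex polynomials of degree at most $d$ with $k(g)\ge k_0(d)$.*

*(i) For some $\Delta$, the cone $\mathcal Q(\Delta)$ has no semidefinite reformulation.*

*(ii) If $\ell=1$, then for all but finitely many $\Delta>\inf g$, none of the cones $\mathcal Q(\Delta)$ and $\mathcal S_m(\Delta)$, $m\ge10$, has a semidefinite reformulation.*

*Proof.* Apply Corollary 4.5 with $\nu=5$, and choose levels as in Theorem 6.1.

Suppose first that five gradients are independent at $p$. The argument in Case 1 of that theorem shows that $\sum_{i,j\le5}A_{ij}t_it_j$ belongs to $\mathcal Q(\Delta)$ exactly when $A$ is copositive. The cone of copositive $5\times5$ matrices has no semidefinite reformulation [10, Corollary 3.18]. Hence neither has $\mathcal Q(\Delta)$.

Otherwise, the level set $\{g_j=\Delta_j\}$ contains a $9$-regular point at which the other inequalities are strict. We show that this excludes reformulations of both $\mathcal Q(\Delta)$ and $\mathcal S_{10}(\Delta)$. Let $X\subseteq K(\Delta)$ be a small semialgebraic neighborhood of this point in the level set, consisting of $9$-regular points. Put $Y=X\times R^9$.

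Write the two sides of (2.3) as $|(2w,\ \alpha-\alpha')|$ and $\alpha+\alpha'$, where $w,\alpha,\alpha'$ are affine in $u$. This identifies $\mathcal S_{10}(\Delta)$ with the cone of polynomials

$$
(6.2)\qquad \alpha(u)-2\eta^Tw(u)+|\eta|^2\alpha'(u)
$$

that are nonnegative on $K(\Delta)\times R^9$. Thus both cones consist of polynomials nonnegative on $Y$. Suppose that one of them has a semidefinite reformulation, and let $y_0=(p,\eta_0)$ be given by Lemma 6.3. We apply Section 5 to $g_j$ at this point $p$.

The Choi–Lam form

$$
W(x)=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4
$$

is nonnegative and is not a sum of squares [11]. Direct expansion gives $W(x)=|x|^4-|Q(x)|^2$, where

$$
Q(x)=\Big(\sqrt2(x_1x_2+x_3x_4),\ \ x_3^2+\tfrac12(x_1^2+x_2^2),\ \ \tfrac{\sqrt3}2(x_1^2-x_2^2),\ \ \sqrt2x_1x_4,\ \ \sqrt2x_2x_4\Big).
$$

For $z=(x,y)\in R^4\times R^5$, put $\psi(z)=2y^TQ(x)$. Then

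$$
\Pi_0(z):=|z|^4+\psi(z)+|y|^2=|y+Q(x)|^2+W(x)+2|x|^2|y|^2+|y|^4\ge0 .
$$

This polynomial is not a sum of squares, because the lowest homogeneous part of $\Pi_0(x,-Q(x))$ is $W$. The sums of squares of degree at most four form a closed cone. Hence $\Pi_1=\Pi_0+\lambda|z|^2$ is not a sum of squares for some $\lambda>0$. Moreover, $\Pi_1$ is bounded below by a positive multiple of $|z|^2+|z|^4$.

Use $\psi$ in (5.3), let $V$ be the image of $E_\varepsilon$, and set

$$
B(E_\varepsilon z)=\varepsilon^2(|y|^2+\lambda|z|^2).
$$

By (5.4), $\varepsilon^{-4}\Pi(\varepsilon E_\varepsilon z)$ differs from $\Pi_1(z)$ by cubic and quartic terms whose coefficients tend to zero with $\varepsilon$. Fix a small $\varepsilon>0$. Then $0\le B\le\|\cdot\|^2$, the polynomial $\Pi$ is not a sum of squares, and $\Pi(v)\ge\gamma\|v\|^2$ for some $\gamma>0$. By Lemma 5.2(i), $q_\delta\in\mathcal Q(\Delta)$ for all small $\delta$.

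Identify $V$ isometrically with $R^9$. The implicit function theorem gives an analytic function $\tau(v)=\|v\|^2+O(\|v\|^3)$ such that $p+v+\tau(v)h_0\in X$ for small $v$. Put

$$
\xi(v)=(p+v+\tau(v)h_0,\ \eta_0+v).
$$

Lemma 5.2(ii) gives $\delta^{-3}q_\delta(\xi(\delta v))\to\Pi(v)$ uniformly on the unit ball. This contradicts Lemma 6.3 for $\mathcal Q(\Delta)$.

For $\mathcal S_{10}(\Delta)$, regard $B$ as a matrix and take $w=(I-\delta B)^{1/2}\pi h$ in (5.9). The polynomial

$$
s_\delta=t-2(\eta-\eta_0)^Tw+|\eta-\eta_0|^2t'
$$

has the form (6.2). On $K(\Delta)\times R^9$,

$$
s_\delta=\frac{q_\delta}{t'}+t'\Big|\eta-\eta_0-\frac w{t'}\Big|^2\ge0 .
$$

At $\xi(\delta v)$ we have $t'=1+O(\delta)$ and $w=\delta v+O(\delta^2)$, with constants independent of $\delta$ and of $v$ in the unit ball. The last term is therefore $O(\delta^4)$. Again $\delta^{-3}s_\delta(\xi(\delta v))\to\Pi(v)$, a contradiction. This completes the proof of (i).

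For (ii), Corollary 4.5 and Lemma 4.4 show that the points that are not $9$-regular lie in the zero set of a nonzero polynomial $f$. Each level set $\{g=\Delta\}$ with $\Delta>\inf g$ is a nonempty smooth hypersurface. If $f$ vanishes on it, then $f$ and $g-\Delta$ have a common factor. Distinct polynomials $g-\Delta$ are coprime, so this happens for only finitely many $\Delta$. The argument above applies to every other level. Finally, $\mathcal S_{10}(\Delta)$ is a linear section of $\mathcal S_m(\Delta)$ for $m\ge10$. $\square$

## 7. Special cases.

### 7.1. Homogeneous uncertainty sets.

Let $g$ be one convex form of degree $d\ge4$. This includes the polynomial norms of [1] and lies within the homogeneous class emphasized in [3].

COROLLARY 7.1. *For such a form, $k(g)\ge c(g)/2$. Moreover, Theorems 6.1 and 6.4(ii), under their respective hypotheses, hold with $\Delta=1$.*

*Proof.* The form $g$ is a weighted homogeneous polynomial in at most $2k(g)$ linear and quadratic forms. Each monomial has at least two factors. Hence $\nabla g$ vanishes on the common zero set of these forms, which proves the inequality.

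For $\Delta>0$ we have $K(\Delta)=\Delta^{1/d}K(1)$. This proves the assertion about Theorem 6.4.

In Theorem 6.1, $\Delta=g(p)>0$. Choose a rational $\lambda\le\Delta^{1/d}$ with relative error $2^{-\mathrm{poly}(\sigma)}$, and substitute $\lambda u$ for $u$ in the constraint. Since $\lambda K(1)\subseteq K(\Delta)$, valid constraints remain valid. By the bounds in Theorem 6.1(ii), violated constraints remain violated, with a gap of the same form. $\square$

If the gradient of $g$ has no complex zero other than the origin, then $k(g)\ge n/2$. Thus every sequence of such rational convex forms, one in each dimension and of polynomial size, gives coNP-hard problems (2.2) and (2.3) on its unit balls, under nonuniform reductions. Once $n\ge2k_0(d)$, these balls admit no semidefinite reformulation of $\mathcal Q(1)$ or $\mathcal S_{10}(1)$.

Such forms are dense among convex forms, and some are arbitrarily close to $|u|^d$. The unit balls of the latter are smooth and positively curved, so they have second order cone representations [25]. Hence neither a conic representation of the uncertainty set nor closeness to an ellipsoid guarantees a semidefinite robust counterpart.

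### 7.2. Functions of a few quadratics.

Theorem 3.4 applies to

$$
g(u)=\sum_{i=1}^k|A_iu-a_i|^{2p_i},\qquad 2p_i\le d,
$$

with positive integers $p_i$. For fixed $k$ and rational coefficients, robust feasibility is decidable in polynomial time even if $g$ is given only in expanded form. This is an algorithmic statement. We do not claim that small quadratic rank implies a semidefinite reformulation.

### 7.3. Second order cone constraints with many inequalities.

Some restriction on $\ell$ is needed in the negative results for (2.3). The linear inequalities of a simplex in $R^n$ have quadratic rank $n$. Nevertheless, (2.3) is convex in $u$ and needs to be checked only at the $n+1$ vertices. For (2.2), our results allow any number of inequalities.

## 8. Conclusion.

For uncertainty sets defined by convex polynomials of fixed degree, with adjustable levels, the quadratic rank controls the complexity of robust quadratic constraints from both sides. Small rank gives an exact algorithm based on an explicit representation by derivatives of the defining functions. Large rank forces the constraints to encode large clique instances and rules out semidefinite reformulations.

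The hardness reduction is nonuniform, and its gap is exponentially small, so it does not exclude approximation within a constant factor. Our second order cone instances use uncertainty on both sides of the constraint. The classification for constraints with a certain right side remains open.
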